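# Optimal Covariance Steering through Strictly Active Simultaneous Impacts and Grazes: The Small-Noise Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance steering for hybrid systems rests on the saltation matrix, which requires isolated, transversal contacts. Yet for open sets of boundary data, optimal motions close several contacts at once or graze a guard. We determine the optimal cost of steering the covariance of a nonlinear hybrid system along such a motion. When the noise intensity and the boundary covariances are of order $\epsilon\to0$, this cost is
$$J_0+\tfrac k2\,\epsilon\log\tfrac1\epsilon+\epsilon J_1+o(\epsilon).$$
An impact of $r$ contacts adds $r-1$ to $k$, a graze adds $1$, and $J_1$ is explicit. The optimal controller synchronizes contacts to within order $\epsilon$, and the limiting pre-impact covariance is singular. We also find the limit laws of the contact order, the times between contacts and the clearances. Fixed-gain feedback pays an excess of order at least $\sqrt\epsilon$ at a simultaneous impact.

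We assume additive noise in the input channel, bounded initial fluctuations, controllable arcs, strictly positive contact multipliers and a positive second variation. At simultaneous impacts and grazes the input must not act directly on the guard functions, and all permitted contact orders must give the same reset. Trajectories must stay in a thin fixed tube and avoid grazed guards.

**Keywords:** Stochastic control, covariance control, hybrid systems, simultaneous impacts, grazing.

## 1 Introduction

Covariance control treats the spread of the state as a design specification [1]. For linear systems on a finite horizon, with noise in the input channel, the problem is a Schrödinger bridge and has a closed-form solution [2]. Nonlinear systems are usually handled by linearizing along a nominal motion [3].

Walking and manipulation add jumps whose times depend on the state. Their linearization is the saltation matrix [4]. Yu, Frias Franco, Johnson and Chen [5] used it to formulate hybrid covariance steering (H-CS), in which each jump becomes a linear map applied at a fixed time. They solved H-CS in closed form for invertible jumps and by convex programming in general. They left nonlinear systems for future work.

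Contact-rich motions raise a difficulty that this linearization cannot express. When several contacts close together, there is a saltation matrix for each order, and the noise selects the order. When a trajectory grazes a guard, the saltation formula divides by zero. These cases cannot be dismissed as exceptional, because optimal trajectories settle on them as minimizers settle on active constraints. Proposition 1 shows that they persist when the boundary data change.

This work solves the small-noise covariance steering problem along such trajectories, for the nonlinear system with its state-triggered jumps. The contributions are as follows.

* Theorem 1 proves that the moment constraints can be met exactly and gives the optimal cost up to $o(\epsilon)$. The leading cost of noise is $\frac k2\epsilon\log(1/\epsilon)$, which depends only on the contact pattern.
* The same theorem identifies the optimal process. At scale $\sqrt\epsilon$ it is a linear process pinned to a subspace at each event. At scale $\epsilon$, the contact order has an explicit law, and dwell times and clearances are exponential.
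* Corollary 1 recovers the optimal cost from a linear H-CS problem with two new terms in the Riccati jump.
* Theorem 2 shows that approaching a simultaneous impact with fixed gains costs an excess of order at least $\sqrt\epsilon$, whichever saltation matrix was used to design them.

These results are local to a tube around the nominal and need Assumptions 1–3, summarized in the abstract. Vanishing multipliers and Zeno executions are not covered.

The closest works are [5] and the hybrid path integral method [6]. The latter represents the optimal law for a given terminal cost, without covariance constraints or asymptotics. Khan and Pahlajani [7] prove a fluctuation theorem for an uncontrolled planar model with transversal state-triggered resets. Deterministic sensitivity at simultaneous events is studied in [8, 9], and uncontrolled noisy grazing in [10]. Particle approximations for contact-rich covariance steering appear in [11]. We know of no earlier asymptotics of the optimal steering cost at a simultaneous impact or a graze.

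Several ingredients are classical. These include exponential tilting under moment constraints [12], small-noise and Laplace expansions for smooth diffusions [13, 14], and the costate jump condition (see [15]). The curvature term at a touch point is known in deterministic control [16]. Each factor $\sqrt\epsilon$ behind the logarithm has the same origin as the Bahadur–Rao prefactor [17]. The main new step is Lemma 6, a local limit theorem that resolves the events at scale $\epsilon$, where the state is not a smooth function of the noise.

Section 2 recalls the linear theory and the entropy form of the control energy. Section 3 formulates the problem. Section 4 solves the limiting linear problem, and Section 5 contains the main results. Examples and conclusions follow in Sections 6 and 7.

## 2 Preliminaries

A prime denotes transposition. We write $z=(t,x)$, $\nabla$ for the gradient in $x$, and $d$ or $D$ for differentials in $z$. The positive constants $K,c$ do not depend on $\epsilon$ and may change from line to line.

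### 2.1 Linear Covariance Steering with Jumps

Consider flows $dY=AY\,dt+B(v\,dt+dW)$, jumps $Y^+=\Xi Y^-$ at fixed times, and running cost $\frac12(|v|^2+Y'QY)$. The H-CS feedback of [5] is $v=-B'\Pi Y$, where
$$-\dot\Pi=A'\Pi+\Pi A-\Pi BB'\Pi+Q,\qquad \Pi^-=\Xi'\Pi^+\Xi. \tag{1}$$
The value $\Pi(T)$ is chosen to match the terminal covariance. The gain does not change if the noise intensity and both boundary covariances are multiplied by $\epsilon$.

### 2.2 Control Energy and Relative Entropy

A *control* is a progressively measurable process $u$ with $\mathbb E\int_0^T|u|^2dt<\infty$. It is defined on some filtered space carrying a Wiener process $W$ and a time-zero random vector $Y_0$. Let $\mathbb Q$ be Wiener measure. Let $\mathbb P_y$ be the law of $w=W+\epsilon^{-1/2}\int_0^\cdot u\,dt$ given $Y_0=y$.

**Lemma 1** ([18, 19]). *Every control satisfies*
$$\mathbb E\int_0^T\tfrac12|u|^2dt\ \ge\ \epsilon\,\mathbb E\,\mathrm{KL}(\mathbb P_{Y_0}\|\mathbb Q).$$
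*Every kernel $\mathbb P_y$ for which the right side is finite is produced by a control that attains equality.*

## 3 Problem Formulation

### 3.1 The Hybrid System and Its Nominal Trajectory

In mode $I$ the state obeys
$$dX=f_I(t,X)\,dt+B_I(t)\,(u\,dt+\sqrt\epsilon\,dW), \tag{2}$$
and the running cost is $\frac12|u|^2+\ell_I(t,X)$. All data are smooth, and the state dimension may depend on the mode. Since the noise is additive, the execution is a nonanticipating function of $X(0)$ and $w$. Define
$$H_I(z,p)=\ell_I(z)+p'f_I(z)-\tfrac12|B_I'p|^2 .$$

The nominal runs from $m_0$ to $m_T$ and has events at times $t_0=0<t_1<\dots<t_N<T=t_{N+1}$. On $[t_j,t_{j+1}]$ it is in a mode labelled $j$, and its state and costate solve
$$\dot{\bar x}_j=f_j-B_jB_j'p_j,\qquad -\dot p_j=\nabla(\ell_j+p_j'f_j). \tag{3}$$
We continue these solutions slightly beyond both ends of each arc.

Let $V_j$ be the nominal cost-to-go. Thus $\dot V_j=-\ell_j-\frac12|B_j'p_j|^2$, $V_{j-1}(t_j)=V_j(t_j)$ and $V_N(T)=0$. The nominal cost is $J_0=V_0(0)$. Put
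$$\bar\phi_j(t,x)=V_j(t)+p_j(t)'(x-\bar x_j(t)).$$
Along the arc, $d\bar\phi_j=(-H_j,p_j')$. At a given event, $z^\pm$, $F^\pm$ and $P^\pm$ denote the values of $(t,\bar x)$, $\dot{\bar x}$ and $d\bar\phi$ on its two sides.

### 3.2 Contact Events

If $\nabla g'B_I\equiv0$, then $g$ is $C^1$ along every trajectory of (2). Its derivative is $\dot g:=\partial_tg+\nabla g'f_I$.

**Assumption 1.** Each event is an impact or a graze, as defined below, and the nominal meets no other guard.

*Impact of multiplicity $r\ge1$.* The contacts are indexed by $[r]=\{1,\dots,r\}$. An order $\mathbf a=(a_1,\dots,a_r)$ visits the sets $S_i=\{a_1,\dots,a_i\}$. We are given a nonempty family $\mathcal S$ of subsets of $[r]$ that is a union of such chains. An order is *permitted* if all its $S_i$ belong to $\mathcal S$.

Each $S\in\mathcal S$ is a mode with a marked point $z_S$. The sets $\emptyset$ and $[r]$ are the modes before and after the event, with $z_\emptyset=z^-$ and $z_{[r]}=z^+$. Mode $S$ has guard functions $g_{S,a}$, $a\notin S$, that vanish at $z_S$. When $g_{S,a}$ falls to zero and $S\cup a\in\mathcal S$, a time-preserving reset $R_{S,a}$ leads to mode $S\cup a$. It maps $z_S$ to $z_{S\cup a}$. Near the marked points we require the following.

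* **(I1)** The closing speeds $s_{S,a}$ are positive. For $r=1$ the speed is $-dg(1,F^-)$. For $r\ge2$ we require $\nabla g_{S,a}'B_S\equiv0$, and $s_{S,a}=-\dot g_{S,a}(z_S)$.
* **(I2)** The $dg_{\emptyset,a}$ are linearly independent. Resets preserve the open gaps: $g_{S\cup a,b}\circ R_{S,a}=g_{S,b}$ on $\{g_{S,a}=0\}$.
* **(I3)** The composite $R_{S\to\tilde S}$ of the resets along a chain in $\mathcal S$ from $S$ to $\tilde S$ does not depend on the chain. Its domain is $\{g_{S,a}=0:\ a\in\tilde S\setminus S\}$.

Set $M_S=\{g_{S,a}=0:\ a\notin S\}$, $M=M_\emptyset$, $R=R_{\emptyset\to[r]}$ and $k_j=r-1$. By (I2), the $dg_{S,a}$ are independent in every mode.

*Graze.* The two modes have the same dynamics and cost, and $z^+=z^-$. A guard function $g$ with $\nabla g'B\equiv0$ satisfies, at this point,
$$g=\dot g=0,\qquad \nabla g\ne0,\qquad \alpha:=d\dot g(1,F^-)>0 .$$
This guard must be avoided. For bookkeeping, the mode label changes when $\dot g$ first vanishes. Set $M=\{g=\dot g=0\}$, $R=\mathrm{id}$ and $k_j=1$.

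The total codimension of the contact pattern is $k=\sum_jk_j$.

**Remark 1.** In position–momentum coordinates, joint torques enter a rigid-body model additively. Gaps depend only on positions, and impacts leave positions unchanged. This gives the identities in (I1) and (I2). Condition (I3) is vacuous if only one order is permitted. It holds for all orders under frictionless restitution at contacts that are orthogonal in the kinetic energy metric; compare [9].

The costate jump condition at an impact is
$$P^-=P^+DR\quad\text{on }T_{z^-}M. \tag{4}$$
It also determines costates in the intermediate modes, where the nominal spends no time.

**Lemma 2.** *Suppose (4) holds. For each $S\in\mathcal S$ there is a unique covector $P_S=(\pi_S,p_S')$ at $z_S$ such that*
$$P_S=P^+DR_{S\to[r]},\qquad P_SDR_{\emptyset\to S}=P^-$$
*on the tangent spaces of the domains of these maps. Moreover $P_{S\cup a}DR_{S,a}=P_S$ on $T\{g_{S,a}=0\}$.*

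**Proof:** See Appendix A. □

The cost per unit time of lingering in mode $S$ is
$$\kappa_S=\pi_S+H_S(z_S,p_S).$$
It acts as the multiplier of the constraint that a dwell time is nonnegative.

**Assumption 2** (strictly active events). At each impact, (4) holds and $\kappa_S>0$ for all $S\in\mathcal S\setminus\{\emptyset,[r]\}$. At each graze, $P^+-P^-=\mu\,dg$ with $\mu>0$.

At a graze this implies $F^+=F^-$.

### 3.3 Covariance Steering with State-Triggered Transitions

The guards of event $j$ are monitored in a fixed short window $|t-t_j|\le\tau_0$. For $0<\delta\ll\tau_0$, call an execution *regular* if the following hold.

* It passes the events in turn, and all transitions of event $j$ occur within $\delta$ of $t_j$.
* It takes each impact in a permitted order, at distinct contact times, and does not reach the guard of any graze.
* It stays within $\delta$ of $\bar x_j(t)$ in mode $j$, and within $\delta$ of $z_S$ in an intermediate mode $S$.

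At an impact, let $\Delta_i$ be the time spent in mode $S_i$, for $1\le i<r$. The *slack* $\sigma_j$ of the event is $\sum_i\Delta_i$. At a graze, the slack is the clearance $g$ at the moment $\dot g$ first vanishes.

**Problem 1.** Let $Y_0$ be a bounded random vector with mean zero and covariance $\Sigma_0\succeq0$, and let $\Sigma_T\succ0$. Starting from $X(0)=m_0+\sqrt\epsilon\,Y_0$, minimize
$$J(u)=\mathbb E\int_0^T\big(\tfrac12|u|^2+\ell\big)\,dt$$
over the *admissible* controls. These are the controls whose execution is almost surely regular and satisfies
$$\mathbb E X(T)=m_T,\qquad \operatorname{Cov}X(T)=\epsilon\Sigma_T .$$

The optimal value is denoted by $J_\epsilon$. Controls may be nonlinear and history dependent. We take $Y_0$ bounded because a nondegenerate Gaussian would start outside the tube with positive probability.

## 4 Results for the Limiting Linear Problem

### 4.1 The Data of an Event

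At an impact, put
$$\theta_a(y)=\frac{\nabla g_{\emptyset,a}'\,y}{s_{\emptyset,a}},\qquad \theta=\theta_1,\qquad C_jy=\big(\theta_a(y)-\theta_1(y)\big)_{a=2}^r .$$
Thus $C_jy$ lists the first-order offsets between the contact times. At a graze, put $\theta(y)=-\nabla\dot g'y/\alpha$ and $C_jy=\nabla g'y$.

In both cases $\iota(y)=(\theta(y),\,y+\theta(y)F^-)$ is an isomorphism from $\ker C_j$ onto $T_{z^-}M$. Hence $C_j$ has full row rank $k_j$. By Assumption 2, the function $\bar\psi_j=\bar\phi_j\circ R-\bar\phi_{j-1}$ on $M$ has a critical point at $z^-$, with value $0$. For $y\in\ker C_j$ define
$$DR\,\iota(y)=\big(\theta(y),\ \Xi_jy+\theta(y)F^+\big),\qquad y'\Gamma_jy=\operatorname{Hess}\bar\psi_j(\iota y,\iota y). \tag{5}$$
Extend $\Xi_j$ and the symmetric matrix $\Gamma_j$ by zero on $(\ker C_j)^\perp$. For $r=1$, $\Xi_j$ is the usual saltation matrix.

Finally, put $\chi_j=1/\mu$ at a graze. At an impact, put
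$$\chi_j=\sum_{\mathbf a\text{ permitted}}\chi(\mathbf a),\qquad \chi(\mathbf a)=\prod_{i=1}^{r-1}\frac{s_{S_i,a_{i+1}}}{s_{\emptyset,a_{i+1}}\,\kappa_{S_i}} . \tag{6}$$

### 4.2 The Pinned Problem

Along each arc let $A=\partial_xf_j$ and $Q=\nabla^2(\ell_j+p_j'f_j)$. Consider
$$\dot y=Ay+Bv,\qquad y(t_j^+)=\Xi_jy(t_j^-),$$
and define
$$q(y)=\int_0^Ty'Qy\,dt+\sum_jy(t_j^-)'\Gamma_jy(t_j^-),\qquad \eta(y)=\big(C_jy(t_j^-)\big)_j\in\mathbb R^k .$$
For $y(0)=0$ and $v\in L^2$, let $\mathcal Av=(\eta(y),y(T))$. On $\ker\mathcal A$ write $q(y)=\langle v,\mathcal Qv\rangle$ with $\mathcal Q$ self-adjoint. This operator is trace class, since $v\mapsto y$ is Hilbert–Schmidt and the jump terms have finite rank.

**Assumption 3.** The pair $(A,B)$ is controllable on each arc, and $I+\mathcal Q\succ0$.

The second condition is positivity of the second variation when the endpoints and the contact pattern are fixed. The first makes $\mathcal A$ onto.

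Let $U(y_0,\eta,y_T)$ be the minimum of $\frac12\|v\|^2+\frac12q(y)$ for given values of $y(0)$, $\eta(y)$ and $y(T)$. It is a quadratic form, and we write
$$U(y_0,0,y_T)=\tfrac12y_0'U_0y_0-y_T'U_1y_0+\tfrac12y_T'U_Ty_T .$$
With $\Upsilon=U_1\Sigma_0U_1'$, define
$$\Theta=\Sigma_T^{1/2}\Big[\tfrac12I+\big(\tfrac14I+\Sigma_T^{1/2}\Upsilon\Sigma_T^{1/2}\big)^{1/2}\Big]^{-1}\Sigma_T^{1/2},\qquad \Lambda^*=\Theta^{-1}-U_T, \tag{7}$$
$$\begin{aligned}J_{\rm lin}={}&\tfrac12\operatorname{Tr}(U_0\Sigma_0)+\tfrac12\operatorname{Tr}(U_T\Sigma_T)-\operatorname{Tr}(\Theta\Upsilon)-\tfrac12\log\det(2\pi e\,\Theta)\\&+\tfrac12\log\det(2\pi\mathcal A\mathcal A^*)+\tfrac12\log\det(I+\mathcal Q).\end{aligned} \tag{8}$$
The square root in (7) is the familiar one from Gaussian bridges [2, 20].

Let $\mathbb Q_y^0$ be the law of $dY=AY\,dt+B\,dW$ with jumps $\Xi_j$ and $Y(0)=y$. Under this law $\eta(Y)$ has a Gaussian density $\rho_y$. Define the pinned measure
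$$d\mathbb K_y^0=\rho_y(0)\,e^{-q(Y)/2}\,d\mathbb Q_y^0(\,\cdot\mid\eta=0).$$
If $k=0$, there is no conditioning and $\rho_y(0)=1$. For a vector $\lambda$ and a symmetric matrix $\Lambda$, put $\Omega(y)=\lambda'y+\frac12y'\Lambda y$ and
$$Z_0(y;\lambda,\Lambda)=\int e^{-\Omega(Y(T))}d\mathbb K_y^0,\qquad \mathcal D_0(\lambda,\Lambda)=-\mathbb E\log Z_0(Y_0;\lambda,\Lambda)-\tfrac12\operatorname{Tr}(\Lambda\Sigma_T). \tag{9}$$

Assumptions 1–3 are in force from now on.

**Lemma 3.** *On $\{\Lambda+U_T\succ0\}$, $Z_0$ is positive and continuous, and $\mathcal D_0$ is strictly concave. Its maximum is $J_{\rm lin}$, attained at $(0,\Lambda^*)$.*

**Proof:** See Appendix B. □

**Lemma 4.** *There are $b,\varrho>0$ with $\varrho I\prec\Theta^{-1}$ such that the following problem has a bounded solution on $[0,T]$:*
$$\begin{gathered}-\dot\Pi=A'\Pi+\Pi A-\Pi BB'\Pi+Q-\varrho I,\qquad \Pi(T)=\Lambda^*-2\varrho I,\\ \Pi(t_j^-)=\Xi_j'\Pi(t_j^+)\Xi_j+\Gamma_j+bC_j'C_j-\varrho I .\end{gathered} \tag{10}$$

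**Proof:** See Appendix B. □

**Proposition 1** (Persistence). *For all boundary means near $(m_0,m_T)$ there is a nearby nominal with the same contact pattern that satisfies Assumptions 1–3.*

**Proof:** See Appendix C. □

## 5 Results for the Nonlinear Hybrid System

### 5.1 The Weighted Path Measure

Let $Y^\epsilon(t)=(X(t)-\bar x(t))/\sqrt\epsilon$ when the execution is in the nominal mode, and $0$ otherwise. For $X(0)=m_0+\sqrt\epsilon y$, define
$$d\mathbb K_y^\epsilon=\mathbf 1_{\rm regular}\exp\Big(-\frac1\epsilon\Big[\int_0^T\ell\,dt+\bar\phi_N(T,X(T))-\bar\phi_0(0,X(0))\Big]\Big)\,d\mathbb Q .$$
Define $Z_\epsilon$ and $\mathcal D_\epsilon$ by (9), with $\mathbb K^\epsilon_y$ and $Y^\epsilon$ in place of $\mathbb K^0_y$ and $Y$.

For an admissible control, the terminal and initial values of $\bar\phi$ have expectations $0$ and $J_0$. Lemma 1 therefore gives
$$J(u)\ge J_0+\epsilon\,\mathbb E\,\mathrm{KL}(\mathbb P_{Y_0}\|\mathbb K^\epsilon_{Y_0}). \tag{11}$$
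Here $\mathrm{KL}$ is the expected log-density, also when its second argument is not normalized.

**Lemma 5.** *For small $\delta$ there is a bounded feedback whose law $\mathbb P_y^\phi$ satisfies $d\mathbb K_y^\epsilon=\mathbf 1_{\rm regular}\,e^{-\Psi}d\mathbb P_y^\phi$. On regular executions, and for $y$ in a bounded set,*
$$\Psi\ \ge\ -K-\tfrac12Y^\epsilon(T)'\Pi(T)Y^\epsilon(T)+\frac c\epsilon\sum_j\sigma_j . \tag{12}$$

**Proof:** See Appendix D. □

The *record* of an impact is $(\mathbf a,\Delta/\epsilon)$, and that of a graze is $\sigma_j/\epsilon$. Define a measure $\nu_j$ of total mass $\chi_j$ on records as follows.

* At an impact, $\nu_j$ gives mass $\chi(\mathbf a)$ to each permitted order. Given the order, the scaled dwell times are independent exponentials with rates $\kappa_{S_i}$.
* At a graze, $\nu_j$ has density $e^{-\mu s}$ on $s>0$.

Let $\mathcal U=\{|\lambda|\le1,\ \|\Lambda-\Lambda^*\|\le\varrho\}$.

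**Lemma 6.** *Let $\Phi$ be a bounded continuous function of the records and of finitely many values of the path at non-event times. Let $y_\epsilon\to y$, and let the coefficients of $\Omega_\epsilon$ converge in $\mathcal U$ to those of $\Omega$. For small fixed $\delta$,*
$$\epsilon^{-k/2}\int\Phi\,e^{-\Omega_\epsilon(Y^\epsilon(T))}\,d\mathbb K^\epsilon_{y_\epsilon}\ \longrightarrow\ \int\Phi\,e^{-\Omega(Y(T))}\,d(\mathbb K_y^0\otimes\nu_1\otimes\dots\otimes\nu_N).$$

**Proof:** See Appendix E. □

### 5.2 The Optimal Cost and the Optimal Process

**Theorem 1** (Main result for simultaneous impacts and grazes). *Let Assumptions 1–3 hold, and fix $Y_0$ and $\Sigma_T$ as in Problem 1. There is $\delta_0>0$ such that the following holds for each fixed $\delta\in(0,\delta_0]$.*

*(a) For small $\epsilon$, Problem 1 has a solution, unique in law. Given $Y_0=y$, its law is*
$$d\mathbb P_y^*=Z_\epsilon(y;\lambda_\epsilon,\Lambda_\epsilon)^{-1}\exp\big(-\lambda_\epsilon'Y^\epsilon(T)-\tfrac12Y^\epsilon(T)'\Lambda_\epsilon Y^\epsilon(T)\big)\,d\mathbb K_y^\epsilon, \tag{13}$$
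*where $(\lambda_\epsilon,\Lambda_\epsilon)\to(0,\Lambda^*)$.*

*(b) As $\epsilon\to0$,*
$$J_\epsilon=J_0+\frac k2\,\epsilon\log\frac1\epsilon+\epsilon J_1+o(\epsilon),\qquad J_1=J_{\rm lin}-\sum_j\log\chi_j . \tag{14}$$
*None of the three coefficients depends on $\delta$.*

*(c) Under the optimal law, the records and the finite-dimensional distributions of $Y^\epsilon$ at non-event times converge jointly. Given $Y_0=y$, the limit process is Gaussian, with law proportional to $e^{-Y(T)'\Lambda^*Y(T)/2}\,\mathbb K^0_y$. In particular,*
$$C_jY(t_j^-)=0,\qquad Y(t_j^+)=\Xi_jY(t_j^-).$$
*The limit records are independent of $Y$ and of one another, with laws $\nu_j/\chi_j$.*

**Proof:** Take $\Phi=1$ in Lemma 6. Since the convergent sequences there are arbitrary,
$$\epsilon^{-k/2}Z_\epsilon\to Z_0\prod_j\chi_j$$
uniformly on $\operatorname{supp}Y_0\times\mathcal U$. Hence $Z_\epsilon>0$ there for small $\epsilon$, and
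$$\mathcal D_\epsilon-\frac k2\log\frac1\epsilon\ \longrightarrow\ \mathcal D_0-\sum_j\log\chi_j\qquad\text{uniformly on }\mathcal U. \tag{15}$$
By Lemma 3, a maximizer $(\lambda_\epsilon,\Lambda_\epsilon)$ of $\mathcal D_\epsilon$ on $\mathcal U$ converges to $(0,\Lambda^*)$. It is therefore interior for small $\epsilon$.

For fixed $\epsilon$, $Y^\epsilon(T)$ is bounded on regular executions, so we may differentiate under the integrals. Stationarity says that, under the law (13),
$$\mathbb EY^\epsilon(T)=0,\qquad \mathbb E\,Y^\epsilon(T)Y^\epsilon(T)'=\Sigma_T.$$
This law is carried by regular executions and has a bounded density with respect to $\mathbb Q$. By Lemma 1, it is produced by an admissible control that attains equality in (11).

For any admissible control, the moment constraints and (13) give
$$\mathbb E\,\mathrm{KL}(\mathbb P_{Y_0}\|\mathbb K^\epsilon_{Y_0})=\mathcal D_\epsilon(\lambda_\epsilon,\Lambda_\epsilon)+\mathbb E\,\mathrm{KL}(\mathbb P_{Y_0}\|\mathbb P^*_{Y_0}).$$
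The last term is nonnegative and vanishes only for the law (13). This proves (a) and shows that $J_\epsilon=J_0+\epsilon\mathcal D_\epsilon(\lambda_\epsilon,\Lambda_\epsilon)$.

Part (b) now follows from (15) and Lemma 3. For (c), divide the limit in Lemma 6 by its value for $\Phi=1$, and integrate over $Y_0$ by bounded convergence. □

The law (13) is the hybrid path integral law of [6], for a quadratic terminal cost and with irregular executions excluded. Formula (7) identifies the limiting Hessian of that cost.

### 5.3 Consequences for Linear Design

**Corollary 1.** *For events with $k_j\ge1$, let $b_j=2\pi/(\epsilon\chi_j^{2/k_j})$. Consider the linear system $dY=AY\,dt+B(v\,dt+dW)$ with jumps $\Xi_j$ and $Y(0)=Y_0$. Let $\mathcal L_\epsilon$ be the minimum of*
$$\tfrac12\,\mathbb E\Big[\|v\|^2+q(Y)+\sum_jb_j|C_jY(t_j^-)|^2\Big]$$
*subject to terminal mean $0$ and covariance $\Sigma_T$. In the setting of Theorem 1, $J_\epsilon=J_0+\epsilon\mathcal L_\epsilon+o(\epsilon)$.*

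**Proof:** Multiply the density (B.1) by $\exp(-\Omega(y_T)-\frac12\sum_jb_j|\eta_j|^2)$ and integrate over $(\eta,y_T)$. The result is the analogue of $Z_\epsilon$ for the linear problem. This Gaussian integral equals
$$Z_0\prod_j(2\pi/b_j)^{k_j/2}\,(1+o(1))=\epsilon^{k/2}Z_0\prod_j\chi_j\,(1+o(1)),$$
uniformly on $\operatorname{supp}Y_0\times\mathcal U$. The tilted laws are Gaussian given $Y_0$ and have finite entropy. The proof of Theorem 1 therefore applies and gives $\mathcal L_\epsilon=\frac k2\log\frac1\epsilon+J_1+o(1)$. □

In this linear problem, the jump rule of (1) becomes
$$\Pi^-=\Xi_j'\Pi^+\Xi_j+\Gamma_j+\frac{2\pi}{\epsilon\,\chi_j^{2/k_j}}\,C_j'C_j .$$
The corollary equates optimal values. It does not assert that this linear feedback is optimal for (2). The next result shows that gains independent of $\epsilon$ cannot suffice.

**Theorem 2** (The cost of fixed gains). *In the setting of Theorem 1, every admissible control satisfies*
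$$J(u)\ge J_0-K\epsilon+c\sum_j\mathbb E\sigma_j. \tag{16}$$
*Suppose the first event with $k_j\ge1$ is an impact. Let $u^\epsilon$ be admissible controls. Suppose that, with probability tending to one, they agree up to the first contact of this impact with the feedback*
$$u=-B_i'p_i(t)+\mathsf K_i(t)\big(X-\bar x_i(t)\big)\quad\text{in mode }i<j,$$
*where the gains $\mathsf K_i$ are bounded and independent of $\epsilon$. Then $J(u^\epsilon)\ge J_0+c\sqrt\epsilon$ for small $\epsilon$. In particular, $(J(u^\epsilon)-J_0)/(J_\epsilon-J_0)\to\infty$.*

**Proof:** By Lemma 5,
$$\mathrm{KL}(\mathbb P_y\|\mathbb K_y^\epsilon)=\mathrm{KL}(\mathbb P_y\|\mathbb P_y^\phi)+\int\Psi\,d\mathbb P_y\ \ge\int\Psi\,d\mathbb P_y.$$
Combining this with (11), (12) and the covariance constraint gives (16).

Step 1 of Appendix E applies to the stated feedback up to the first contact, with closed-loop matrix $A+B\mathsf K$. The offsets between the hitting times of the guards, computed without resets, are thus $\sqrt\epsilon\,(C_jY(t_j^-)+o(1))$ in probability. By controllability, $C_jY(t_j^-)$ is a nondegenerate Gaussian vector given $Y_0$.

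Hence, with probability at least $1/2$, some gap is still at least $c\sqrt\epsilon$ at the first contact. On regular executions, gaps close at bounded speed whatever the control. So $\mathbb E\sigma_j\ge c\sqrt\epsilon$, and the claims follow from (16) and (14). □

## 6 Examples

### 6.1 Bouncing Balls with a Shared Actuator

Take $r\ge2$ copies of the bouncing ball of [5], with restitution $3/5$ and $\ell=0$. Each ball has its own actuator, and one further actuator drives them all:
$$dx_a=v_a\,dt,\qquad dv_a=-\mathsf g\,dt+(u_a\,dt+\sqrt\epsilon\,dW_a)+\sqrt\beta\,(u_0\,dt+\sqrt\epsilon\,dW_0),\qquad\beta>0.$$
Choose units in which $\mathsf g=1+r\beta$, and permit all orders.

Let the costate vanish on the heights. On $v_a$, let it equal $p_a=3$ before ball $a$ bounces and $p_a=-5$ afterwards. The nominal acceleration is then $-4\mathsf g$ before a common impact and $4\mathsf g$ after it. Any impact speed $s>0$ and times $0<t_1<\min\{T,\,s/(2\mathsf g)\}$ give a valid nominal.

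The function $\sum_ap_av_a$ is unchanged by every reset. For $|S|=i$, a direct calculation gives $H_S-H_\emptyset=32\beta\,i(r-i)$. Consequently (4) holds, $Q=0$, $\Gamma=0$, and
$$\kappa_S=32\beta\,i(r-i).$$
Assumptions 1–3 are satisfied. Itô's formula also shows that
$$J(u)=J_0+\mathbb E\int_0^T\big(\tfrac12|u+B'p_S|^2+\kappa_S\big)dt$$
for every control with the prescribed boundary means under which each ball bounces once. The nominal is therefore globally optimal among such motions when $\epsilon=0$.

Theorem 1 gives
$$J_\epsilon=J_0+\frac{r-1}2\,\epsilon\log\frac1\epsilon+\epsilon\Big(J_{\rm lin}-\log\frac{r}{(r-1)!\,(32\beta)^{r-1}}\Big)+o(\epsilon).$$
In the limit, all $r!$ orders are equally likely. The $i$th dwell time, divided by $\epsilon$, is exponential with rate $32\beta\,i(r-i)$.

Symmetry is not needed for the logarithmic term. By Proposition 1, balls with slightly different initial and target means still have a nominal on which they land together, and (14) holds for it with $k=r-1$.

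### 6.2 A Mass That Must Clear the Floor

Consider the Bryson–Denham problem [21], with noise added to the input. The dynamics are $\ddot x=u$ on $[0,1]$, with $\ell=0$ and guard $g=x$. The state moves from $(l,-1)$ to $(l,1)$, where $\frac16<l<\frac14$. The nominal is
$$\bar x(t)=\tfrac\alpha2\big(t-\tfrac12\big)^2+\tfrac\mu{12}\big|t-\tfrac12\big|^3,\qquad\alpha=24l-4,\qquad\mu=48(1-4l).$$
Here $Q=0$ and $y'\Gamma y=\mu y_2^2/\alpha\ge0$, so Assumptions 1–3 hold. Formula (14) applies with $k=1$ and $\chi=1/\mu$. The optimal clearance, divided by $\epsilon$, converges to an exponential variable with rate $\mu$.

## 7 Conclusion

At strictly active simultaneous impacts and grazes, optimal covariance steering suppresses the fluctuations that would break the contact pattern. Each suppressed direction costs $\frac12\epsilon\log(1/\epsilon)$. The remaining directions obey a linear steering problem in which a single saltation matrix is again well defined. Under Assumptions 1–3 and within a thin tube, this gives the optimal cost to $o(\epsilon)$ and the limit of the optimal process.

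The optimal controller is specified here through its path law, and a finite-dimensional feedback attaining (14) remains to be found. Vanishing multipliers, Zeno executions and noise outside the input channel also require further work.

## Appendix A. Proof of Lemma 2

Let $N_S=\{g_{\emptyset,a}=0:a\in S\}$ be the domain of $R_{\emptyset\to S}$. By (I2), this map pulls $dg_{S,b}$ back to $dg_{\emptyset,b}$ for $b\notin S$. The latter covectors are independent on $TN_S$, and their common kernel there is $TM$.

Take any extension $\tilde P$ of $P^+DR_{S\to[r]}$ from $TM_S$. By (I3) and (4), $\tilde PDR_{\emptyset\to S}-P^-$ vanishes on $TM$. It is therefore a unique combination of the $dg_{\emptyset,b}$ on $TN_S$. Subtracting the same combination of the $dg_{S,b}$ from $\tilde P$ gives $P_S$. Any two extensions differ by such a combination, so $P_S$ is unique.

The covector $P_{S\cup a}DR_{S,a}-P_S$ on $T\{g_{S,a}=0\}$ vanishes on $TM_S$. Hence it is a combination of the $dg_{S,b}$ with $b\notin S\cup a$. Its pullback to $TN_{S\cup a}$ is $P^--P^-=0$, so all coefficients vanish. □

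## Appendix B. Proofs of Lemmas 3 and 4

**Lemma 3.** Let $v_0$ be the least-norm control that produces $(\eta,y_T)$ from $y$. Under $\mathbb Q^0_y$, the density of $(\eta,Y(T))$ is $\det(2\pi\mathcal A\mathcal A^*)^{-1/2}e^{-\|v_0\|^2/2}$.

Given these values, $Y$ is the response to $v_0$ plus the response to white noise projected onto $\ker\mathcal A$. Integrate $e^{-q/2}$ in an eigenbasis of $\mathcal Q$ and complete the square. Since $v_0\perp\ker\mathcal A$, the density of $(\eta,Y(T))$ under $e^{-q/2}\mathbb Q^0_y$ is
$$\big[\det(2\pi\mathcal A\mathcal A^*)\det(I+\mathcal Q)\big]^{-1/2}e^{-U(y,\eta,y_T)} . \tag{B.1}$$

Set $\eta=0$ and $\tilde\Theta=(\Lambda+U_T)^{-1}$. Integration over $y_T$ shows that $Z_0$ is the constant in (B.1) times
$$\det(2\pi\tilde\Theta)^{1/2}\exp\big(-\tfrac12y'U_0y+\tfrac12(U_1y-\lambda)'\tilde\Theta(U_1y-\lambda)\big).$$
The tilted law of $Y(T)$ given $y$ is $\mathcal N(\tilde\Theta(U_1y-\lambda),\tilde\Theta)$. The second derivative of $\mathcal D_0$ in a nonzero direction is minus the mean conditional variance of a nonconstant polynomial in $Y(T)$. So $\mathcal D_0$ is strictly concave.

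Stationarity means that $\lambda=0$ and $\tilde\Theta+\tilde\Theta\Upsilon\tilde\Theta=\Sigma_T$. Conjugating by $\Sigma_T^{-1/2}$ and diagonalizing $\Sigma_T^{1/2}\Upsilon\Sigma_T^{1/2}$ shows that (7) solves this equation. Substituting it, and using $\operatorname{Tr}(\Theta^{-1}\Sigma_T)=\operatorname{Tr}(I+\Upsilon\Theta)$, gives (8). □

**Lemma 4.** For $y(0)=0$, let
$$\mathcal B(v)=\|v\|^2+q(y)+y(T)'\Lambda^*y(T).$$
This form is the identity plus a compact form. If $\eta=0$, then $\mathcal B(v)\ge y(T)'\Theta^{-1}y(T)$. Together with Assumption 3, this shows that $\mathcal B(v)>0$ whenever $\eta=0$ and $v\ne0$.

We claim that $\mathcal B+b|\eta|^2$ is coercive for some $b$. Otherwise there are unit vectors $v_n$ with $\mathcal B(v_n)+n|\eta(v_n)|^2\le1/n$. A weak subsequential limit $v$ has $\eta(v)=0$ and $\mathcal B(v)\le0$, so $v=0$. Compactness then gives $\mathcal B(v_n)\to1$ along the subsequence, a contradiction.

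For small $\varrho$, coercivity survives the subtraction of
$$\varrho\Big(\int|y|^2dt+\sum_j|y(t_j^-)|^2+2|y(T)|^2\Big).$$
It holds in particular for controls supported in $[t,T]$, uniformly in $t$. The corresponding linear quadratic problem started from $(t,y)$ therefore has a value bounded in modulus by $K|y|^2$. Its Riccati equation is (10), which consequently cannot blow up. □

## Appendix C. Proof of Proposition 1

For a function $\phi$ on a mode, write $\mathcal R[\phi]=\partial_t\phi+H(z,\nabla\phi)$. Let $y=x-\bar x_j(t)$ and let $\Pi(t)$ be symmetric. Taylor's formula and (3) give
$$\mathcal R\big[\bar\phi_j+\tfrac12y'\Pi y\big]=\tfrac12y'\big(\dot\Pi+A'\Pi+\Pi A-\Pi BB'\Pi+Q\big)y+O(|y|^3). \tag{C.1}$$

Suppose a solution $(y,\tilde p)$ of the linearization of (3) has $y=0$ at both ends of an arc. Then $v=-B'\tilde p$, extended by zero, lies in $\ker\mathcal A$. Integration by parts gives $\|v\|^2+q(y)=0$. So $v=0$, and controllability gives $\tilde p=0$. Nearby solutions of (3) are therefore smoothly parametrized by their endpoints $z,\tilde z$. Their cost $\mathsf S_j(z,\tilde z)$ has differential $(-H,p')$ in $z$ and $-(-H,p')$ in $\tilde z$.

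Consider $\sum_j\mathsf S_j(Rz_j,z_{j+1})$ as a function of the event points $z_j$, each in its manifold $M$. The outer endpoints are $(0,m_0)$ and $(T,m_T)$. The critical points are exactly the solutions of $P^-=P^+DR$ on every $TM$.

The sum equals
$$J_0+\sum_j\bar\psi_j(z_j)+\sum_j\int\big(\tfrac12|u+B'p_j|^2+\mathcal R[\bar\phi_j]\big)dt.$$
By (5) and (C.1), its Hessian in a nonzero direction is $\|v\|^2+q(y)$ for a nonzero $v\in\ker\mathcal A$. This is positive, so the critical point persists by the implicit function theorem.

At a graze, the perturbed critical point satisfies $P^+-P^-=\mu\,dg+\mu_1\,d\dot g$ with $\mu_1$ small. Both covectors have the form $(-H,p')$, which forces
$$\mu_1\big(\alpha-\tfrac12\mu_1|B'\nabla\dot g|^2\big)=0.$$
Hence $\mu_1=0$. The remaining conditions are identities valid in a neighborhood or strict inequalities. They persist by continuity, with Lemma 2 giving continuity of the $\kappa_S$. □

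## Appendix D. Proof of Lemma 5

**Local estimates.** Take $\Pi$ from Lemma 4, and continue each piece slightly beyond its arc. Put
$$\phi_j=\bar\phi_j+\tfrac12(x-\bar x_j)'\Pi(x-\bar x_j),\qquad \psi_j=(\phi_j\circ R-\phi_{j-1})\big|_M .$$
The function $\psi_j$ and its differential vanish at $z^-$. By (C.1), (5) and (10),
$$\mathcal R[\phi_j]=\tfrac\varrho2|x-\bar x_j|^2+O(|x-\bar x_j|^3),\qquad\operatorname{Hess}\psi_j(\iota y,\iota y)=\varrho|y|^2 . \tag{D.1}$$
Thus $\mathcal R[\phi_j]$ and $\psi_j$ are nonnegative near the nominal.

For an intermediate mode, choose a smooth $\phi_S$ with
$$\phi_S=\phi_j\circ R_{S\to[r]}\ \text{ on }M_S,\qquad d\phi_S(z_S)=P_S.$$
Lemma 2 shows that these requirements are compatible. Then $\mathcal R[\phi_S](z_S)=\kappa_S$.

Consider a regular execution. Let $e_j$ be the sum of the jumps of $\phi$ during event $j$, plus the integral of $\mathcal R[\phi]$ over its intermediate modes. Let $d_j\le K\delta$ be the largest distance from the marked points during the event. Let $\hat z_j$ be the point of $M$ nearest to the first transition point. We claim that
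$$e_j=\psi_j(\hat z_j)+O(d_j\sigma_j)+\begin{cases}\sum_i\kappa_{S_i}\Delta_i&\text{at an impact},\\ \mu\sigma_j&\text{at a graze}.\end{cases} \tag{D.2}$$

At an impact, every open gap closes within time $\sigma_j$ at bounded speed. Each transition point in mode $S$ is therefore within $K\sigma_j$ of $M_S$. On $M_S$, the jump $\phi_{S\cup a}\circ R_{S,a}-\phi_S$ equals $\psi_j$ if $S=\emptyset$, and $0$ otherwise. By Lemma 2, its differential along the guard is $O(d_j)$. Since also $\mathcal R[\phi_S]=\kappa_S+O(d_j)$, (D.2) follows.

At a graze, the transition point lies on $\{\dot g=0\}$. It is within $K\sigma_j$ of $M$, because $dg$ and $d\dot g$ are independent. The function $\phi_j-\phi_{j-1}-\mu g$ equals $\psi_j$ on $M$ and has zero differential at $z^-$. This proves (D.2) in the second case.

For small $\delta$, Assumption 2 now gives $e_j\ge c\sigma_j$.

**Change of measure.** Let $\mathbb P_y^\phi$ be the law of $w$ under the feedback $u=-B'\nabla\phi$, switched off once regularity fails. This feedback is bounded. On regular executions, Girsanov's theorem gives
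$$-\epsilon\log\frac{d\mathbb P_y^\phi}{d\mathbb Q}=\sqrt\epsilon\int\nabla\phi'B\,dw+\tfrac12\int|B'\nabla\phi|^2dt .$$
Eliminate the stochastic integral by applying Itô's formula to $\phi$ between transitions. We obtain $d\mathbb K^\epsilon_y=\mathbf 1_{\rm regular}\,e^{-\Psi}d\mathbb P^\phi_y$, with
$$\begin{aligned}\Psi={}&\tfrac12y'\Pi(0)y-\tfrac12Y^\epsilon(T)'\Pi(T)Y^\epsilon(T)+\tfrac12\int_0^T\operatorname{Tr}(BB'\nabla^2\phi)\,dt\\&+\frac1\epsilon\Big(\sum_j\int_{\text{mode }j}\mathcal R[\phi_j]\,dt+\sum_je_j\Big).\end{aligned} \tag{D.3}$$
The local estimates imply (12). □

## Appendix E. Proof of Lemma 6

Work under $\mathbb P^\phi_{y_\epsilon}$, with driving Wiener process $W$. Since $\Lambda-\Pi(T)\succeq\varrho I$ on $\mathcal U$, (12) gives
$$\mathbf 1_{\rm regular}\,e^{-\Psi-\Omega_\epsilon(Y^\epsilon(T))}\le K\exp\Big(-\frac c\epsilon\sum_j\sigma_j\Big). \tag{E.1}$$
Let $Y$ solve
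$$dY=(A-BB'\Pi)Y\,dt+B\,dW,\qquad Y(t_j^+)=\Xi_jY(t_j^-),\qquad Y(0)=y_\epsilon. \tag{E.2}$$
Continue each piece slightly beyond its arc.

Put $L=\log(1/\epsilon)$, and let $\|\cdot\|_{1/3}$ be the Hölder norm of exponent $1/3$. We write $\tilde O(\epsilon^a)$ for a quantity bounded by $KL^K\epsilon^a$, uniformly over paths with $\|W\|_{1/3}$ at most a fixed multiple of $L$.

### Step 1. Pathwise analysis

Call an execution *good before $j$* if it passes events $1,\dots,j-1$ regularly, with slacks at most $\epsilon L^2$. Let $\hat X$ be its continuation in mode $j-1$, with the guards of event $j$ ignored. We show by induction that it enters mode $j-1$ at time $t_{j-1}+\tilde O(\sqrt\epsilon)$, and that from then on
$$\hat X-\bar x_{j-1}=\sqrt\epsilon\,Y+\tilde O(\epsilon^{2/3}),\qquad\|\hat X-\bar x_{j-1}\|_{1/3}=\tilde O(\sqrt\epsilon). \tag{E.3}$$
By Gronwall's inequality, it suffices to check the first estimate at the entry time. The second then follows from the equation. For $j=1$ there is nothing to check. Assume (E.3), and write $Y^-=Y(t_j^-)$ and $\hat x=\hat X(t_j)$.

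*The first transition.* Let $h$ be one of the $g_{\emptyset,a}$, or $-\dot g$ at a graze. Let $-s<0$ be its nominal rate of change at $t_j$. By (E.3), all zeros of $h$ along $\hat X$ in the window occur at times $t_j+\tau$ with $\tau=\tilde O(\sqrt\epsilon)$. In that range,
$$h=-s\tau+\sqrt\epsilon\,\nabla h'Y^-+\tilde O(\epsilon^{2/3}).$$
The first transition point is therefore
$$z^-+\sqrt\epsilon\,(\vartheta,\ Y^-+\vartheta F^-)+\tilde O(\epsilon^{2/3}),\qquad \vartheta=\nabla h'Y^-/s, \tag{E.4}$$
where $h$ is the function that triggers it.

*Resolution at scale $\epsilon$.* Suppose $k_j\ge1$. Let $g$ be a guard function of the event, and let $\alpha_g$ be its second time derivative along the incoming nominal arc at $t_j$. For $\tau=\tilde O(\sqrt\epsilon)$, the Hölder bound in (E.3) gives
$$\dot g(t_j+\tau,\hat X)=\dot g(t_j,\hat x)+\alpha_g\tau+\tilde O(\epsilon^{2/3}).$$
Integrating,
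$$g(t_j+\tau,\hat X)=g(t_j,\hat x)+\dot g(t_j,\hat x)\tau+\tfrac12\alpha_g\tau^2+\tilde O(\epsilon^{7/6}). \tag{E.5}$$
The error is $o(\epsilon)$, and the polynomial depends on the noise only through $\hat x$.

At a graze, let $\gamma_j(\hat x)$ be the minimum of this polynomial. At an impact, each contact has such a polynomial, with a simple root near $0$. Let $\gamma_j(\hat x)$ list the roots for $a=2,\dots,r$, each minus the root for $a=1$. In both cases $\gamma_j$ is smooth and vanishes at the nominal state, where its derivative is $C_j$. Define $\xi_j=\gamma_j(\hat x)/\epsilon$. Then
$$\sqrt\epsilon\,\xi_j=C_jY^-+\tilde O(\epsilon^{1/6}). \tag{E.6}$$

*Impacts.* Let $\tau_a$ be the first zero of $g_{\emptyset,a}$ along $\hat X$. By (E.5),
$$(\tau_a-\tau_1)_{a\ge2}=\epsilon\xi_j+\tilde O(\epsilon^{7/6}).$$
At the first contact $a_1$, the gap of contact $a$ is $(s_{\emptyset,a}+\tilde O(\sqrt\epsilon))(\tau_a-\tau_{a_1})$. The execution stays within $\tilde O(\sqrt\epsilon)$ of the marked points throughout the event. Gaps are preserved by resets and close at speeds $s_{S,a}+\tilde O(\sqrt\epsilon)$.

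If the impact is passed regularly in order $\mathbf a$, it follows that
$$\xi_j=\mathcal T_{\mathbf a}(\Delta/\epsilon)+\tilde O(\epsilon^{1/6})(1+\sigma_j/\epsilon). \tag{E.7}$$
Here the linear map $\mathcal T_{\mathbf a}:\Delta\mapsto(\tau_a-\tau_1)_{a\ge2}$ is defined by the constant-speed relations
$$s_{\emptyset,a_{i+1}}(\tau_{a_{i+1}}-\tau_{a_1})=\sum_{l=1}^{i}s_{S_l,a_{i+1}}\Delta_l,\qquad1\le i<r.$$
These relations are triangular, and changing the base time from $\tau_{a_1}$ to $\tau_1$ has determinant $\pm1$. Thus
$$|\det\mathcal T_{\mathbf a}|=\prod_{i=1}^{r-1}\frac{s_{S_i,a_{i+1}}}{s_{\emptyset,a_{i+1}}}. \tag{E.8}$$

Conversely, suppose $\xi_j$ is held at a point of the open cone $\mathcal T_{\mathbf a}(0,\infty)^{r-1}$, with $\mathbf a$ permitted. At each stage of the constant-speed model, the next contact of $\mathbf a$ closes strictly first. By induction over the stages, the true gaps divided by $\epsilon$ converge to those of this model. So the true order is $\mathbf a$ for small $\epsilon$. The cones of different orders are disjoint, since the constant-speed model is deterministic.

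*Grazes.* The label changes at time $\hat t=t_j-\dot g(t_j,\hat x)/\alpha+\tilde O(\epsilon^{2/3})$. By (E.5), the value of $g$ at that time is $\epsilon\xi_j+\tilde O(\epsilon^{7/6})$. Afterwards $X-\bar x_j$ has Hölder norm $\tilde O(\sqrt\epsilon)$. For the rest of the window,
$$\dot g\ge\tfrac\alpha2(t-\hat t)-\tilde O(\sqrt\epsilon)(t-\hat t)^{1/3}.$$
So $g$ falls by at most a further $\tilde O(\epsilon^{3/2})$, and it increases after time $\hat t+\tilde O(\epsilon^{3/4})$. At a graze we take $\mathcal T$ to be the identity, with cone $(0,\infty)$.

*Conclusions.* For both types of event we have proved the following.

* **(F1)** If the event is passed regularly, then $|\xi_j|\le K(1+\sigma_j/\epsilon)$.
* **(F2)** Suppose $\xi_j$ is held at a point of one of the open cones. Then the event is passed regularly for small $\epsilon$, in the corresponding order, and the scaled dwell times or clearance tend to $\mathcal T^{-1}\xi_j$.
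* **(F3)** Suppose $\xi_j$ is held outside the closures of all the cones. Then the event is not passed regularly for small $\epsilon$.

For (F3) at an impact, note that (E.7) and the invertibility of $\mathcal T_{\mathbf a}$ would bound $\Delta/\epsilon$. This would place $\xi_j$ in a closed cone.

*Closing the induction.* Suppose event $j$ is passed regularly with $\sigma_j\le\epsilon L^2$. By (F1) and (E.6), $C_jY^-=\tilde O(\epsilon^{1/6})$. Let $Y^\circ$ be the projection of $Y^-$ onto $\ker C_j$. Then (E.4) gives
$$\hat z_j=z^-+\sqrt\epsilon\,\iota(Y^\circ)+\tilde O(\epsilon^{2/3}). \tag{E.9}$$
In each intermediate mode the state moves by $\tilde O(\epsilon^{5/6})$. By (I3), the execution leaves the event at $R\hat z_j+\tilde O(\epsilon^{5/6})$. By (5), its deviation from $\bar x_j$ at that time is $\sqrt\epsilon\,\Xi_jY^-+\tilde O(\epsilon^{2/3})$. Since $Y$ moves by $\tilde O(\epsilon^{1/6})$ in time $\tilde O(\sqrt\epsilon)$, this is (E.3) at the next entry time. The argument also covers $k_j=0$, where $\sigma_j=0$ and $Y^\circ=Y^-$.

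### Step 2. A change of variables

For each $j$ with $k_j\ge1$, choose a bounded matrix function $\zeta_j(t)$ with $k_j$ columns that are orthonormal in $L^2$. Take its support compact in $(t_{j-1},t_j)$. Decompose
$$W=W^\perp+\sum_j\Big(\int_0^\cdot\zeta_j\,dt\Big)G_j,\qquad G_j=\int\zeta_j'\,dW .$$
The vector $G\in\mathbb R^k$ has the standard normal density $\mathsf n$ and is independent of $W^\perp$.

The map $G\mapsto\eta(Y)$ is affine and block lower triangular. Call its diagonal blocks $E_j$. Controllability is preserved by feedback and by slightly shortening the interval. Since $C_j$ has full row rank, we can choose the $\zeta_j$ so that every $E_j$ is invertible.

Discard the paths on which $\|W^\perp\|_{1/3}>L$, some $|G_j|>L$, or some $\sigma_j>\epsilon L^2$. By Fernique's theorem and (E.1), this changes the integral by at most $Ke^{-cL^2}=o(\epsilon^{k/2})$. Step 1 applies to the remaining paths.

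Whether an execution is good before $j$ is decided by time $t_{j-1}+\tilde O(\sqrt\epsilon)$. It therefore depends only on $W^\perp$ and the $G_i$ with $i<j$. Fix these, and suppose it is good. Then $\hat x$ is a smooth function of $G_j$, since $G_j$ acts within a single mode. The variational equation and (E.3) give
$$\frac{\partial(\sqrt\epsilon\,\xi_j)}{\partial G_j}=E_j+\tilde O(\sqrt\epsilon)\qquad\text{on }|G_j|\le L .$$
This ball is convex, so $G_j\mapsto\xi_j$ is a diffeomorphism onto its image for small $\epsilon$.

By Fubini's theorem, we may replace $G_j$ by $\xi_j$ successively, starting with the last event. Up to $o(1)$, the left side in Lemma 6 becomes
$$\mathbb E_{W^\perp}\int_{\mathbb R^k}\mathbf 1_\epsilon\,\Phi\,e^{-\Psi-\Omega_\epsilon}\,\frac{\mathsf n(G)}{\prod_j|\det(E_j+\tilde O(\sqrt\epsilon))|}\,d\xi . \tag{E.10}$$
Here $\mathbf 1_\epsilon$ indicates that $\xi$ is attained by a regular execution that was not discarded. By (E.1) and (F1), the integrand is at most $Ke^{-c|\xi|}$, uniformly in $W^\perp$ and $\epsilon$.

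### Step 3. Passage to the limit

Fix $W^\perp$ with finite Hölder norm. Fix $\xi$ such that no $\xi_j$ lies on the boundary of a cone; this excludes a null set. Let $G^0$ be the unique solution of $\eta(Y)=0$ for the initial state $y$.

We argue by induction on $j$. Suppose the execution is good before $j$ for small $\epsilon$, and that $G_i\to G_i^0$ for $i<j$. By (E.6), the continuous map $G_j\mapsto\sqrt\epsilon\,\xi_j$ converges locally uniformly to $E_j(G_j-G_j^0)$. By Brouwer's theorem, the prescribed $\xi_j$ is attained at a point tending to $G_j^0$.

If $\xi_j$ lies outside the cones, the integrand eventually vanishes by (F3). Otherwise (F2) continues the induction and gives the limit record.

Suppose every $\xi_j$ lies in a cone. Then (E.3), (E.9) and (D.1)–(D.3) show that $\Psi$ tends to $\Psi_0(Y)$ plus the terms $\sum_i\kappa_{S_i}\Delta_i$ or $\mu\sigma_j$, evaluated at the limit records. Here $Y$ is the solution of (E.2) for $(y,W^\perp,G^0)$, and
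$$\begin{aligned}\Psi_0(Y)={}&\tfrac12y'\Pi(0)y-\tfrac12Y(T)'\Pi(T)Y(T)+\tfrac12\int_0^T\big(\operatorname{Tr}(BB'\Pi)+\varrho|Y|^2\big)dt\\&+\tfrac12\sum_jY(t_j^-)'(\varrho I-bC_j'C_j)Y(t_j^-).\end{aligned}$$
The terms containing $b$ vanish at this $Y$, because $\eta(Y)=0$.

Apply dominated convergence in (E.10), and substitute $\xi_j=\mathcal T_{\mathbf a}\Delta$ on each cone. By (E.8) and (6), the $\xi$ integration becomes integration against $\nu_1\otimes\dots\otimes\nu_N$.

It remains to identify the expectation over $W^\perp$, which has weight $\mathsf n(G^0)/\prod_j|\det E_j|$. Let $\mathbb P_y^\Pi$ be the law of (E.2) started at $y$. This weighted expectation is the density of $\eta$ at $0$ times the conditional expectation given $\eta=0$, both under $\mathbb P_y^\Pi$.

The Itô–Girsanov computation that gave (D.3), applied to the linear system and to (10), yields
$$e^{-\Psi_0}\,d\mathbb P_y^\Pi=e^{-q/2}\,d\mathbb Q_y^0.$$
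Test both sides against a bounded continuous path functional with bounded support. Their Gaussian disintegrations over $\eta$ are then continuous in $\eta$ and agree almost everywhere. So they agree at $\eta=0$. The limiting path measure is therefore $\mathbb K_y^0$. □
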